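\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KLinf}{\operatorname{KL_{inf}}}
\newcommand{\Alt}{\operatorname{Alt}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
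\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}

\title{Attaining the Graves--Lai Bound:\\ Bounded Semi-Bandits with Arbitrarily Dependent Coordinates,\\ and a Criterion for $\sigma$-Compact Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Graves--Lai constant $C(P)$ is the value of a minimum-divergence program. It bounds from below the coefficient of $\log T$ in the regret of every consistent bandit policy. Existing policies that attain it do not cover combinatorial semi-bandits whose i.i.d.\ outcome vectors have a general joint law $P$ on $[0,1]^K$. For this model we give a dual representation of $C(P)$ and a policy that attains it at every $P$, including those with several optimal actions. For a fixed family of actions, the same policy has worst-case regret $O(\sqrt{T\log T})$.

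Behind this result is a general criterion. Consider finitely many actions, uniformly sub-Gaussian rewards, and a model that is $\sigma$-compact in the weak topology. We prove that one policy attains $C$ at every instance whenever the sets $\{C<q\}$ are $\sigma$-compact. If weak and total variation convergence agree on the model, as they do on finite alphabets, the condition is also necessary. In that case an asymptotically optimal policy exists if and only if $C$ is a pointwise limit of continuous functions. The criterion holds for semialgebraic models on finite alphabets, and for bounded or unit-variance Gaussian rewards under any semialgebraic constraint on the means. It fails for a compact convex model with two actions and finite alphabets, which therefore has no asymptotically optimal policy. Our guarantees on $C$ are asymptotic, and we do not claim computational efficiency.
\end{abstract}

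\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

This paper concerns the minimum-divergence program that governs logarithmic regret in stochastic bandits, and the question of when its value can be achieved. Let $\cA$ be a set of $d<\infty$ actions. Playing $a$ produces an independent observation $Y\sim P_a$ in a Polish space $\cY_a$ and earns the reward $\rho_a(Y)$, where $\rho_a$ is known and continuous. The \emph{instance} $P=(P_a)_{a\in\cA}$ is an unknown element of a known \emph{model} $\cM$, which we equip with the product of the weak topologies. Throughout, the centered rewards are sub-Gaussian with a parameter $\varsigma$ common to all actions and instances. Write
\[
r_a(P)=\E_{P_a}[\rho_a],\qquad r^*(P)=\max_a r_a(P),\qquad \Delta_a(P)=r^*(P)-r_a(P),\qquad S(P)=\{a:\Delta_a(P)=0\}.
\]
A policy that plays $a_1,a_2,\dots$ without knowing the horizon has regret $R_T(P)=\E_P\sum_{t\le T}\Delta_{a_t}(P)$. It is \emph{consistent} if $R_T(P)=o(T^\alpha)$ for all $\alpha>0$ and $P\in\cM$.

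The instances that optimal play cannot distinguish from $P$, but that call for a different action, form the set
\[
\Lambda(P)=\{Q\in\cM:\ Q_a=P_a\text{ for all }a\in S(P),\ r^*(Q)>r^*(P)\}.
\]
With the convention $0\cdot\infty=0$, call $w\in[0,\infty)^{\cA\setminus S(P)}$ \emph{feasible for $P$} if
\begin{equation}\label{eq:feasible}
\sum_{a\notin S(P)}w_a\KL(P_a,Q_a)\ge1
\end{equation}
for all $Q\in\Lambda(P)$. The bound of \citet{GL97} states that every consistent policy satisfies
\begin{equation}\label{eq:GL}
\liminf_{T\to\infty}\frac{R_T(P)}{\log T}\ \ge\ C(P):=\inf\Big\{\sum_{a\notin S(P)}w_a\Delta_a(P):\ w\text{ is feasible for }P\Big\}.
\end{equation}
We call a policy \emph{asymptotically optimal} if $R_T(P)/\log T\to C(P)$ for every $P\in\cM$.

The best understood nonparametric case has unrelated arms with arbitrary laws on $[0,1]$. There $C(P)=\sum_{a\notin S(P)}\Delta_a/\KLinf(P_a,r^*)$, where $\KLinf(p,\mu)$ is the least value of $\KL(p,q)$ over laws $q$ on $[0,1]$ with mean $\mu$ \citep{BK96}. \citet{HT10} found a one-dimensional dual of $\KLinf$ and used it to attain this constant. \citet{SA26} extended the dual to laws on $[0,1]^K$ under general integral constraints, and applied it to inference from fully observed vectors.

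The bandit problem that corresponds to their setting is the \emph{combinatorial semi-bandit}. Each round has an independent outcome vector $X\in[0,1]^K$ with an unknown joint law. An action is a set $A$ of coordinates, which reveals $X_A$ and earns $\sum_{j\in A}X_j$. The one-dimensional theory does not carry over directly. Overlapping actions make the dual infinite-dimensional, and $C$ is discontinuous even among instances with the same means. General methods for structured bandits do not apply either, since they rely on regularity that this model lacks. We are thus led to a more basic question: \emph{which models admit an asymptotically optimal policy?}

\subsection{Related Work and Overview of Our Results}

\citet{GL97} attained their bound on compact parameter spaces under regularity conditions. \citet{CMP17} treat Bernoulli and Gaussian arms with general structure, assuming a unique optimal action and a unique, continuous solution of the program. Other results cover Gaussian linear bandits \citep{LS17}, exponential families \citep{DSK20}, and, through duality, convex models with finitely supported rewards \citep{VG24}. The most general results that we know are those of \citet{DM23} and \citet{WF23}. They allow general observations, but assume a unique optimal action and impose likelihood regularity and covering conditions on the model. \citet{LM14} showed that the boundary between bounded and logarithmic regret can be delicate.

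For semi-bandits, \citet{CTPL15} derived the lower bound for independent Bernoulli coordinates, and \citet{CCG21} attained the bound efficiently for uncorrelated Gaussian coordinates and many action families. Under dependence, the available guarantees are stated up to multiplicative factors, in terms of gaps \citep{CWY13,KWAS15} or covariances \citep{DP16,PPV20}. Recently, \citet{DS26} determined the exact constants of sequential testing and bandit identification for general hypotheses, and attained them simultaneously on dominated models. Those results concern stopping times. In regret minimization the optimal actions can be sampled for free, and this is the source of the obstruction that we identify.

Several of our ideas have precedents. Our policy estimates, explores, tests and falls back on a safe algorithm, as in \citet{GL97}, \citet{LS17} and \citet{DM23}. Tests based on the Donsker--Varadhan formula appear in \citet{S25}. We solve a finite problem first and then justify a limit, following \citet{SA26}. The role of $F_\sigma$ sets, and our counterexample, are inspired by the work of \citet{C73} and \citet{DP94} on which hypotheses can be distinguished.

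\paragraph{Overview of our results.}
Our main result is Theorem~\ref{thm:main}. On a $\sigma$-compact model, any function $c\ge C$ with $\sigma$-compact strict sublevel sets bounds the regret coefficient of some consistent policy. No domination, convexity, continuity of $C$, or uniqueness of the optimal action or allocation is needed. When weak and total variation convergence agree on the model, the converse holds as well, so the theorem describes all achievable regret coefficients. Proposition~\ref{prop:counter} shows that $C$ itself need not be one of them.

Theorem~\ref{thm:semi} gives an asymptotically optimal policy for semi-bandits with arbitrary joint laws on $[0,1]^K$, to our knowledge the first. Corollary~\ref{cor:models} treats semialgebraic and convex models. It also shows that on every $\sigma$-compact model, $C$ can be attained almost everywhere with respect to any given prior.

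\paragraph{Organization.}
Section~\ref{sec:warmup} derives the dual for semi-bandits. Section~\ref{sec:general} presents the policy, the criterion and the counterexamples. Section~\ref{sec:apps} contains the applications. The proofs are in the appendices.

\section{Warmup: Dual $\KLinf$ Under Partial Observation}\label{sec:warmup}

Let $\cX=[0,1]^K$, and let $\cA$ be a family of nonempty subsets of $[K]$ of size at most $m$. A law $P\in\cP(\cX)$ defines the instance formed by its marginals $P_A$, $A\in\cA$, and we use the same letter for both. The \emph{semi-bandit model} consists of all these instances. It is compact and convex.

Fix $S\subset\cA$, weights $w_A\ge0$ for $A\notin S$, a continuous $g:\cX\to\R^\ell$ and a compact convex $\cC\subset\R^\ell$. The quantity of interest is
\[
I_S(P,w,g,\cC)=\inf_{Q\in\cQ}\sum_{A\notin S}w_A\KL(P_A,Q_A),\qquad
\cQ=\{Q\in\cP(\cX):\ \E_Q[g]\in\cC,\ Q_A=P_A\text{ for }A\in S\}.
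\]

\begin{proposition}\label{prop:dual}
Suppose that $\cQ\ne\emptyset$ and $w\ne0$. Then
\[
I_S(P,w,g,\cC)=\sup\sum_{A\notin S}w_A\,\E_P[\log h_A(X_A)].
\]
The supremum is over $\lambda\in\R^\ell$, continuous $h_A>0$, and continuous $u_A$ with $\E_P[u_A(X_A)]=0$, such that
\begin{equation}\label{eq:dualconstraint}
\sum_{A\notin S}w_A\big(h_A(x_A)-1\big)+\sum_{A\in S}u_A(x_A)+\langle\lambda,g(x)\rangle\le\min_{z\in\cC}\langle\lambda,z\rangle\qquad\text{for all }x\in\cX.
\end{equation}
\end{proposition}

The proof, in Appendix~\ref{app:dual}, is a minimax argument of the kind used for marginal problems \citep{K84,BS23}. When $\cA=\{[K]\}$ and $S=\emptyset$, the best $h$ is affine in $g$, and we recover a normalized form of the dual of \citet{SA26}. In general the functions $u_A$ act as nonlinear control variates built from the marginals that are known.

Let $\mu$ be the mean vector of $P$, and put
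\begin{equation}\label{eq:U}
J(S)=\bigcup_{A\in S}A,\qquad U_B(S,\mu)=\sum_{j\in B\cap J(S)}\mu_j+|B\setminus J(S)|,\qquad H(P)=\{B\in\cA:\ U_B(S(P),\mu)\le r^*(P)\}.
\end{equation}
An action in $H(P)$ cannot beat the optimal actions, whatever happens on the coordinates that they leave unobserved. Let $g_B(x)=\sum_{j\in B}x_j$.

\begin{corollary}\label{cor:constant}
In the semi-bandit model, with $S=S(P)$,
\[
C(P)=\inf\Big\{\sum_{A\notin S}w_A\Delta_A(P):\ w\ge0,\ I_S\big(P,w,g_B,[r^*(P),m]\big)\ge1\text{ for all }B\notin H(P)\Big\}.
\]
\end{corollary}

The next example shows that the nonlinear terms in \eqref{eq:dualconstraint} can change this constant by an unbounded factor.

\begin{proposition}\label{prop:example}
Let $\cA$ consist of the two-element subsets of $\{1,2,3\}$, and let $\Delta\in(0,1/4)$. There are a law $P^0$ and a family of laws $P^\phi$ on $[0,1]^3$, all with the same one-dimensional marginals and covariance matrix, such that
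\[
C(P^0)\ge\frac1{4\Delta}\qquad\text{and}\qquad C(P^\phi)\le1\ \text{ for all }\phi.
\]
Moreover, $\sup_\phi R_T(P^\phi)\ge R_T(P^0)$ for every policy and every $T$.
\end{proposition}

\begin{remark}\label{rem:norate}
By the first claim, no function of the gaps and covariances approximates $C$ within a constant factor. By the second claim and \eqref{eq:GL}, no consistent policy satisfies $R_T(P)\le(C(P)+o(1))\log T$ uniformly, even over instances with the same means. The convergence in Theorem~\ref{thm:semi} therefore cannot be made uniform.
\end{remark}

\section{The General Attainability Argument}\label{sec:general}

We return to a general model. The first assumption below is used to construct a policy. The second is used only for the converse.

\begin{assumption}[$\sigma$-Compactness]\label{ass:sigma}
The model is the union of an increasing sequence of compact sets $\cM_k$.
\end{assumption}

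\begin{assumption}[Continuity in Total Variation]\label{ass:tv}
For each $a$, the map $P\mapsto P_a$ is continuous on $\cM$ for the total variation distance.
\end{assumption}

Assumption~\ref{ass:tv} holds for all models on finite alphabets and for unit-variance Gaussian models.

\begin{theorem}\label{thm:main}
Consider finitely many actions, uniformly sub-Gaussian rewards, and a model satisfying Assumption~\ref{ass:sigma}.
\begin{enumerate}
\item Let $c:\cM\to[0,\infty]$ satisfy $c\ge C$, and suppose that $\{c<q\}$ is $\sigma$-compact for every real $q$. Then there is a consistent policy with
\[
\limsup_{T\to\infty}\frac{R_T(P)}{\log T}\le c(P)\qquad\text{for every }P\in\cM.
\]
\item If Assumption~\ref{ass:tv} also holds, then for every consistent policy the function $c=\limsup_T R_T/\log T$ satisfies the hypotheses of part 1.
\item Each of the following statements implies the next. Under Assumption~\ref{ass:tv} they are equivalent.
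\begin{enumerate}
\item[(i)] $C$ is a pointwise limit of continuous functions on $\cM$.
\item[(ii)] $\{C<q\}$ is $\sigma$-compact for every real $q$.
\item[(iii)] An asymptotically optimal policy exists.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof of part 1 has two stages. We first replace \eqref{eq:GL} by truncated programs that can be estimated at a known rate. We then choose a single sequence of truncations that works at all instances.

Write $pf=\int f\,dp$. For each action, fix continuous functions $f_{a,1}=0,f_{a,2},\dots$ on $\cY_a$ with $\|f_{a,l}\|_\infty\le l$, such that for all laws $p,p'$ on $\cY_a$,
\begin{equation}\label{eq:Dn}
D_n(p,p'):=\max_{l\le n}\big\{pf_{a,l}-\log p'e^{f_{a,l}}\big\}\ \uparrow\ \KL(p,p')\qquad\text{as }n\to\infty.
\end{equation}
Such functions exist by Fact~\ref{fact:dv}. Each $D_n$ is nonnegative and jointly continuous. For $\cG\subset\cM$, define
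\begin{equation}\label{eq:Vn}
V_n(P,\cG)=\inf\Big\{\sum_a w_a\Delta_a(P):\ w\in[0,n]^{\cA},\ \sum_a w_aD_n(P_a,Q_a)\ge1\text{ for all }Q\in\cG\Big\},
\end{equation}
with $\inf\emptyset=\infty$. This value is nonincreasing in $n$.

\begin{definition}[Guard sets]\label{def:guard}
A system of guard sets assigns to each nonempty $S\subset\cA$ a sequence $\cG_1(S)\subset\cG_2(S)\subset\cdots\subset\cM$. We require that every $Q\in\cM$ with $S(Q)\cap S=\emptyset$ lies in $\cG_n(S)$ for all large $n$.
\end{definition}

These are the instances that the policy must rule out before it restricts itself to $S$.

\begin{definition}[Guarded policy]\label{def:policy}
The policy runs in epochs $i=1,2,\dots$, with parameters
\[
n_i=\lceil i^{1/20}\rceil+3,\qquad M_i=3in_i,\qquad i'=\lceil\sqrt i\,\rceil,\qquad \beta_i=i+2\log i+d\log\big(n_i(M_i+1)\big).
\]
It keeps its pilot, exploration and exploitation observations separate. Epoch $i$ has four steps.
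\begin{enumerate}
\item \emph{Pilot.} Bring the number of pilot observations of each action up to $i'$. Compute their empirical laws $\widehat P_a$, mean rewards $\widehat r_a$ and gaps $\widehat\Delta_a$. Set $\widehat S=\{a:\widehat\Delta_a\le1/n_i\}$, and select the sequence $\widehat\cG_n=\cG_n(\widehat S)$.
\item \emph{Explore.} Let $w^i$ be the lexicographically first minimizer of $\sum_aw_a\widehat\Delta_a$ over $w\in[0,3n_i]^{\cA}$ subject to
\[
\sum_aw_aD_{n_i}(\widehat P_a,Q_a)\ge1+4/n_i\qquad\text{for all }Q\in\widehat\cG_{n_i}.
\]
Set $w^i=0$ if there is no such $w$. Bring the number of exploration observations of each $a$ up to $N_{a,i}=\lceil\sum_{j\le i}w^j_a\rceil\le M_i$, and let $\widetilde P_a$ be their empirical law.
\item \emph{Test.} The test passes if
\[
Z_i(Q):=\sum_{a:\,N_{a,i}>0}N_{a,i}\,D_{n_i}(\widetilde P_a,Q_a)\ge\beta_i\qquad\text{for all }Q\in\widehat\cG_{n_{i'}}.
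\]
\item \emph{Exploit.} For $\lceil e^i\rceil$ rounds, run a fresh copy of UCB on $\widehat S$ if the test passed, and on $\cA$ otherwise.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:policy}
For any model and any system of guard sets, the guarded policy is consistent, and
\[
\limsup_{T\to\infty}\frac{R_T(P)}{\log T}\le\limsup_{n\to\infty}V_n\big(P,\cG_n(S(P))\big)\qquad\text{for every }P\in\cM.
\]
\end{proposition}

The vectors $w^i$ need not converge. The policy adds them up, and both the cost and the information are linear in the allocation. The test uses the smaller guard set of epoch $i'$, against which all the increments since that epoch were designed. These two choices remove the need for a unique or continuous solution of \eqref{eq:GL}.

For the second stage we take as guard sets the compact sets
\begin{equation}\label{eq:alt}
\Alt_k(S)=\{Q\in\cM_k:\ \Delta_a(Q)\ge1/k\text{ for all }a\in S\},
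\end{equation}
along a schedule $k=k(n)$. For fixed $k$, a compactness argument gives $\lim_nV_n(P,\Alt_k(S(P)))\le C(P)$. Consistency requires $k(n)\to\infty$, while a low cost at $P$ requires $k(n)$ to grow slowly, at a rate that depends on $P$. The hypothesis on $c$ reduces these rate requirements to countably many, which a diagonal sequence can meet. The details are in Appendix~\ref{app:general}.

\begin{remark}
Some authors define the constant by giving finite weights to the optimal actions and imposing the constraint on every $Q$ with $S(Q)\cap S(P)=\emptyset$. That constant is at least $C(P)$, so our upper bounds also hold with it in place of $C$.
\end{remark}

\subsection{Limits of Attainability}

Compactness and convexity do not imply the criterion. Even when the criterion holds, asymptotic optimality can force nearly linear worst-case regret.

\begin{proposition}\label{prop:counter}
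\leavevmode
\begin{enumerate}
\item There are a compact convex model with two actions and finite alphabets, a continuous curve $(P^\theta)_{\theta\in[0,1]}$ in it, and a constant $c_0>0$ with the following property. For every consistent policy, all $\theta$ in some dense $G_\delta$ set satisfy
\[
C(P^\theta)=0\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{R_T(P^\theta)}{\log T}\ge c_0.
\]
\item For every integer $p\ge2$, there is a two-action, unit-variance Gaussian model with a compact convex set of means, in which asymptotically optimal policies exist and all of them satisfy $\sup_QR_T(Q)\ge T^{1-1/(2p)-o(1)}$.
\end{enumerate}
\end{proposition}

In the first model, the suboptimal action has to be explored exactly when $\theta$ is rational.

\section{Bandit Applications}\label{sec:apps}

\paragraph{Semi-Bandits with Dependent Coordinates:}
In the model of Section~\ref{sec:warmup} no diagonal schedule is needed, and the conflict in part 2 of Proposition~\ref{prop:counter} does not arise. The reason is that \eqref{eq:U} identifies the actions that need no exploration in terms of means, which can be monitored during exploitation.

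\begin{definition}\label{def:semi}
The semi-bandit policy is the guarded policy with two changes.

In Step 1, also compute for each observable coordinate $j$ a mean $\widehat\mu_j$, from the pilot observations of a fixed action that contains $j$. Set
\[
\widehat H=\widehat S\cup\{B:\ U_B(\widehat S,\widehat\mu)\le\max_A\widehat r_A+1/n_i\},\qquad \widehat\cG_n=\{Q:\ S(Q)\not\subset\widehat H\}\ \text{ for all }n.
\]

Step 4 still lasts $\lceil e^i\rceil$ rounds. If the test failed, run a fresh copy of CUCB (Fact~\ref{fact:ucb}) on $\cA$. If it passed, choose $S'\subset\widehat S$ with $|S'|\le K$ and $J(S')=J(\widehat S)$, and play the actions of $S'$ cyclically. After $s$ cycles, let $\bar\mu^s_j$ be the average of coordinate $j\in J(S')$ over the $s$ plays of a fixed action of $S'$ that contains it. Define
\[
\Gamma(\nu)=\max_{B\in\widehat H}U_B(\widehat S,\nu)-\min_{A\in S'}\sum_{j\in A}\nu_j,\qquad\varepsilon_s=\sqrt{2i/s}.
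\]
As soon as $\Gamma(\bar\mu^s)>2m\varepsilon_s$, switch to a fresh copy of CUCB on $\cA$ for the rest of the epoch.
\end{definition}

\begin{theorem}\label{thm:semi}
Let $\cA$ be any family of nonempty subsets of $[K]$ of size at most $m$. For every law $P$ on $[0,1]^K$ of the i.i.d.\ outcome vectors, the semi-bandit policy satisfies
\[
\lim_{T\to\infty}\frac{R_T(P)}{\log T}=C(P).
\]
Moreover, there is an absolute constant $c_1$ such that for all $T\ge3$,
\[
\sup_PR_T(P)\le c_1\Big(m\sqrt{KT\log T}+m(K+|\cA|)\log^2T\Big).
\]
\end{theorem}

\begin{remark}
The functions $e^{f_{A,l}}$ may be chosen multilinear on the cells of dyadic grids. The stochastic rounding channel of \citet{SA26}, on a fine enough grid, then preserves the means and every integral that appears in $D_n$. Checking the constraints in Steps 2 and 3 thus reduces to one finite-dimensional convex program for each $B\notin\widehat H$. The size of these programs is exponential in $K$.
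\end{remark}

\paragraph{Structured Models:}
For a compact convex model and an action $b$, let
\begin{equation}\label{eq:Ub}
\overline r_b(P)=\max\{r_b(Q):\ Q\in\cM,\ Q_a=P_a\text{ for all }a\in S(P)\}.
\end{equation}
Call $P$ \emph{borderline} if $\overline r_b(P)=r^*(P)$ for some $b\notin S(P)$.

\begin{corollary}\label{cor:models}
Consider finitely many actions and uniformly sub-Gaussian rewards.
\begin{enumerate}
\item An asymptotically optimal policy exists if the alphabets are finite and $\cM$ is semialgebraic, or if the observations are unit-variance Gaussian rewards whose mean vector ranges over a semialgebraic set.
\item An asymptotically optimal policy exists for the model of all tuples of reward laws on $[0,1]$ whose mean vector lies in a given semialgebraic set $\Theta$.
\item If $\cM$ is compact and convex, one consistent policy attains $C(P)$ at every $P$ that is not borderline.
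\item If $\cM$ is $\sigma$-compact and $\Pi$ is a Borel probability measure on it, one consistent policy attains $C(P)$ at $\Pi$-almost every $P$.
\end{enumerate}
\end{corollary}

Parts 1 and 2 include linear, Lipschitz, unimodal, sparse and low-rank structure, with ties and boundary instances allowed. Part 1 also includes tabular episodic Markov decision processes with a fixed finite reward alphabet, where an action is a deterministic policy and an observation is a trajectory. Part 3 applies to laws on $[0,1]^K$ under the integral constraints of \citet{SA26}, observed through arbitrary continuous feedback maps. By Proposition~\ref{prop:counter}, the exceptions in parts 3 and 4 cannot be dropped.

\section{Conclusion and Future Work}

For $\sigma$-compact models with finitely many actions and sub-Gaussian rewards, a condition on the sublevel sets of $C$ suffices to attain the Graves--Lai bound. Under continuity in total variation it is also necessary. The same construction extends the optimality theorem of Honda and Takemura from $[0,1]$ to semi-bandits on $[0,1]^K$.

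Three questions remain open. We do not have a necessary and sufficient condition without Assumption~\ref{ass:tv}. Remark~\ref{rem:norate} rules out uniform rates for semi-bandits, but rates may be possible under smoothness assumptions on the optimizers in Proposition~\ref{prop:dual}. Finally, Proposition~\ref{prop:counter} raises the problem of finding the best logarithmic coefficient under a prescribed worst-case regret.

\appendix

\section{Additional Background}

\begin{fact}[Variational formulas]\label{fact:dv}
For laws $p,p'$ on a Polish space,
\[
\KL(p,p')=\sup_f\{pf-\log p'e^f\}=\sup_f\{pf+1-p'e^f\},
\]
where $f$ ranges over bounded continuous functions \citep[Lemma~1.4.3]{DE97}. The second form follows from the first by optimizing over an additive constant. In particular, $\KL$ is jointly lower semicontinuous.
\end{fact}

To obtain \eqref{eq:Dn}, embed $\cY_a$ homeomorphically as a Borel subset of the Hilbert cube, which does not change $\KL$. Restrict to $\cY_a$ a uniformly dense sequence of continuous functions on the cube. Inserting copies of the zero function into this sequence ensures that $f_{a,1}=0$ and $\|f_{a,l}\|_\infty\le l$.

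\begin{fact}[Minimax theorem; \citealp{S58}]\label{fact:sion}
Let $E$ and $F$ be convex subsets of topological vector spaces, with $E$ compact. Let $L:E\times F\to\R$ be convex and continuous in its first argument, and concave and continuous in its second. Then $\min_E\sup_FL=\sup_F\min_EL$.
\end{fact}

\begin{fact}[Fallback algorithms]\label{fact:ucb}
Let $L\ge2$. On a set of actions that contains an optimal one, UCB has regret at most $\sum_{a:\Delta_a>0}(3\Delta_a+16\varsigma^2\log L/\Delta_a)$ over $L$ rounds \citep[Theorem~7.1]{LS20}. In the semi-bandit model, CUCB has regret $O(\log L)$ with a constant depending on the instance, and $O(m\sqrt{KL\log L}+mK)$ with an absolute constant \citep{CWY13}.
\end{fact}

\begin{fact}[Definable sets]\label{fact:tame}
Call a subset of $\R^n$ definable if it is described by a first-order formula using real constants, $+$, $\times$, $<$ and $\exp$. Semialgebraic sets are definable, and this structure is o-minimal \citep{W96}. We use two consequences \citep[Chapter~3 and Chapter~6, \S2]{vdD98}.
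\begin{enumerate}
\item A definable set is a finite union of locally closed sets, and so is $\sigma$-compact.
\item Let $\Theta$ and $Z\subset\Theta\times\R^d$ be definable, and suppose that each fiber $Z_\theta$ is closed. Then $\Theta$ has a finite partition into definable sets $\Theta_l$ such that $Z\cap(\Theta_l\times\R^d)$ is closed in $\Theta_l\times\R^d$.
\end{enumerate}
\end{fact}

The following lemma is standard. We include a proof because we allow ties and infinite divergences.

\begin{lemma}\label{lem:basic}
The maps $r_a$ are continuous on $\cM$, the constant $C(P)$ is finite, and every consistent policy satisfies \eqref{eq:GL}.
\end{lemma}

\begin{proof}
Along a convergent sequence in $\cM$, the laws of $\rho_a(Y)$ converge weakly. By tightness and sub-Gaussian concentration, their means are bounded. The rewards are therefore uniformly integrable, and their means converge.

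For each $Q\in\Lambda(P)$, some $b\notin S(P)$ has $r_b(Q)-r_b(P)>\Delta_b(P)$. The variational inequality applied to multiples of $\rho_b$ gives $\KL(P_b,Q_b)\ge\Delta_b(P)^2/(2\varsigma^2)$. Thus $w_a=2\varsigma^2/\Delta_a(P)^2$ is feasible.

Let $T_a$ be the number of plays of $a$ up to time $T$. For any event $E$ determined by the first $T$ rounds, the chain rule and data processing give
\begin{equation}\label{eq:change}
\sum_a\E_P[T_a]\KL(P_a,Q_a)\ge\PP_P(E)\log\frac1{\PP_Q(E)}-\log2.
\end{equation}
Take $Q\in\Lambda(P)$ and $E=\{\sum_{a\in S(P)}T_a\ge T/2\}$. Consistency and Markov's inequality give $\PP_P(E)\to1$ and $\PP_Q(E)\le T^{-1+o(1)}$. Hence the left side of \eqref{eq:change} is at least $(1-o(1))\log T$.

Suppose that the limit inferior in \eqref{eq:GL} is finite. Pass to a subsequence that realizes it and along which $\E_P[T_a]/\log T\to w_a$ for each $a\notin S(P)$. For $\varepsilon>0$, the vector $(w_a+\varepsilon)$ satisfies \eqref{eq:feasible} for each $Q\in\Lambda(P)$. This is immediate if one of the divergences is infinite, and follows by passing to the limit otherwise. Letting $\varepsilon\downarrow0$ proves \eqref{eq:GL}.
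\end{proof}

\section{Deferred Proofs from Section~\ref{sec:warmup}}

\subsection{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

Let $W=\sum_{A\notin S}w_A>0$. For $\zeta=(h,u,\lambda)$ as in the statement, but not yet subject to \eqref{eq:dualconstraint}, put
\[
F_\zeta(x)=\sum_{A\notin S}w_Ah_A(x_A)+\sum_{A\in S}u_A(x_A)+\langle\lambda,g(x)\rangle-\min_{z\in\cC}\langle\lambda,z\rangle,\qquad
G(\zeta)=\sum_{A\notin S}w_A\E_P[\log h_A].
\]
Let $L(Q,\zeta)=G(\zeta)+W-\E_Q[F_\zeta]$ for $Q\in\cP(\cX)$.

The supremum of $L$ over $\zeta$ separates into three parts. By Fact~\ref{fact:dv}, the part involving $h$ equals $\sum_{A\notin S}w_A\KL(P_A,Q_A)$. The part involving $u$ is zero if $Q_A=P_A$ for all $A\in S$, and infinite otherwise. The part involving $\lambda$ is zero if $\E_Q[g]\in\cC$, and infinite otherwise by strict separation. Fact~\ref{fact:sion} therefore gives
\[
I_S(P,w,g,\cC)=\sup_\zeta\{G(\zeta)+W-M(\zeta)\},\qquad M(\zeta)=\max_xF_\zeta(x).
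\]
Constraint \eqref{eq:dualconstraint} says that $M(\zeta)\le W$. So $G(\zeta)\le I_S$ for every $\zeta$ that satisfies it.

Conversely, take any $\zeta$. Integrating $F_\zeta$ against an element of $\cQ$ shows that $M=M(\zeta)>0$. The rescaled triple $\zeta'=(W/M)\zeta$ has $M(\zeta')=W$, and
\[
G(\zeta')=G(\zeta)+W\log(W/M)\ge G(\zeta)+W-M.
\]
Taking the supremum over $\zeta$ gives the reverse inequality. \qed

\subsection{Proof of Corollary~\ref{cor:constant}}

We prove the main step for all compact convex models, with $\overline r_b$ as in \eqref{eq:Ub}.

\begin{lemma}\label{lem:closure}
Let $\cM$ be compact and convex. A vector $w$ is feasible for $P$ if and only if \eqref{eq:feasible} holds for every $Q\in\cM$ that agrees with $P$ on $S(P)$ and satisfies $r_b(Q)\ge r^*(P)$ for some $b$ with $\overline r_b(P)>r^*(P)$.
\end{lemma}

\begin{proof}
Every $Q\in\Lambda(P)$ is of this form, which gives one direction. For the other, take such $Q$ and $b$, and let $Q^+$ attain $\overline r_b(P)$. For $\varepsilon\in(0,1)$, the mixture $Q^\varepsilon=(1-\varepsilon)Q+\varepsilon Q^+$ lies in $\Lambda(P)$. Since $Q^\varepsilon_a\ge(1-\varepsilon)Q_a$, we have $\KL(P_a,Q^\varepsilon_a)\le\KL(P_a,Q_a)-\log(1-\varepsilon)$. Apply \eqref{eq:feasible} to $Q^\varepsilon$ and let $\varepsilon\downarrow0$.
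\end{proof}

In the semi-bandit model, agreeing with $P$ on $S=S(P)$ fixes the means of the coordinates in $J(S)$. Hence $\overline r_B(P)\le U_B(S,\mu)$. Equality is attained by drawing $X\sim P$ and setting the coordinates outside $J(S)$ to one. Thus $\overline r_B(P)>r^*(P)$ exactly when $B\notin H(P)$, and the corollary follows from Lemma~\ref{lem:closure}. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

Under all the laws, $X_1=1/2$ and $X_2$ is uniform on $[0,1]$. Under $P^0$, the coordinate $X_3\sim\Ber(1/2-\Delta)$ is independent of $X_2$. Under $P^\phi$, we set $X_3=\phi(X_2)$, where $\phi$ is the indicator of a Borel set of measure $1/2-\Delta$ that is symmetric about $1/2$. The one-dimensional marginals agree, and $X_2$ and $X_3$ are always uncorrelated. The optimal action is $\{1,2\}$, and both other actions have gap $\Delta$.

Changing the law of $X_3$ under $P^0$ to $\Ber(p)$, with $p>1/2$, gives an element of $\Lambda(P^0)$. Write $\kl$ for the Bernoulli divergence. Letting $p\downarrow1/2$ yields
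\[
C(P^0)\ge\frac{\Delta}{\kl(1/2-\Delta,1/2)}\ge\frac1{4\Delta}.
\]

If $Q\in\Lambda(P^\phi)$, then $\E_Q[\phi(X_2)]=1/2-\Delta$ and $\E_Q[X_3]>1/2$. Hence $Q(X_3\ne\phi(X_2))>\Delta$. This event is null under $P^\phi$, so $\KL(P^\phi_{\{2,3\}},Q_{\{2,3\}})\ge-\log(1-\Delta)\ge\Delta$. The allocation with weight $1/\Delta$ on $\{2,3\}$ is therefore feasible, and it costs $1$.

For the last claim, divide the range of $|X_2-1/2|$ into $M$ equal cells. In each cell, let $\phi$ be the indicator of an interval of relative length $1/2-\Delta$, shifted cyclically by an independent uniform amount. When $T$ draws of $X_2$ fall in distinct cells, their $\phi$-values are, given the draws, independent $\Ber(1/2-\Delta)$ variables. So the average of $(P^\phi)^{\otimes T}$ is within $T^2/M$ of $(P^0)^{\otimes T}$ in total variation. The gaps are the same under all these laws, so $\sup_\phi R_T(P^\phi)\ge R_T(P^0)-T^3/M$. Let $M\to\infty$. \qed

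\section{Deferred Proofs from Section~\ref{sec:general}}\label{app:general}

\subsection{Proof of Proposition~\ref{prop:policy}}

Fix $P\in\cM$. We may generate in advance independent i.i.d.\ sequences for the pilot, exploration and exploitation observations of each action. Let $Y_{a,1},Y_{a,2},\dots$ be the exploration sequence of $a$. Implicit constants in this subsection may depend on $P$.

The first lemma shows that the true instance is rarely ruled out. It does not depend on how the guard sets are selected.

\begin{lemma}\label{lem:valid}
For every $i\ge1$, we have $\PP_P(Z_i(P)\ge\beta_i)\le e^{-i}i^{-2}$.
\end{lemma}

\begin{proof}
For fixed $N_a\in\{0,\dots,M_i\}$ and $l_a\in\{1,\dots,n_i\}$, the exponential of
\[
\sum_a\sum_{s\le N_a}\big(f_{a,l_a}(Y_{a,s})-\log P_ae^{f_{a,l_a}}\big)
\]
has mean one. The statistic $Z_i(P)$ always equals one of these $(n_i(M_i+1))^d$ sums. Markov's inequality and a union bound complete the proof.
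\end{proof}

Let $E_i$ be the event that the pilot estimates of epoch $i$ satisfy
\begin{equation}\label{eq:pilot}
|\widehat r_a-r_a(P)|\le\frac1{dn_i^2},\qquad|\widehat P_af_{a,l}-P_af_{a,l}|\le\frac1{dn_i^2}\qquad\text{for all }a\in\cA,\ l\le n_i.
\end{equation}
By the sub-Gaussian and Hoeffding inequalities, there is a $\gamma>0$ such that
\[
\PP_P(E_i^c)\le2d(n_i+1)\exp(-\gamma\sqrt i/n_i^6).
\]
Since $n_i^6=O(i^{3/10})$, this decays faster than every power of $i$. On $E_i$, the estimated gaps are within $2/(dn_i^2)$ of the true gaps. So $\widehat S=S(P)$ on $E_i$ for all large $i$.

We state the second lemma in a form that also covers the semi-bandit policy.

\begin{lemma}\label{lem:cost}
Let $\cG_1\subset\cG_2\subset\cdots\subset\cM$ satisfy $v:=\limsup_nV_n(P,\cG_n)<\infty$. Let $E_i'\subset E_i$ be events such that $1-\PP_P(E_i')$ decays faster than every power of $i$. Suppose that, for all large $i$, epoch $i$ selects the sequence $(\cG_n)$ on $E_i'$. Then:
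\begin{enumerate}
\item The expected regret of Steps 1 and 2 in the first $i$ epochs is at most $(v+o(1))i$.
\item The test of epoch $i$ fails with probability $O(i^{-3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: One epoch.} Work on $E_j'$ with $j$ large, and write $n=n_j\ge4$. By \eqref{eq:Dn} and \eqref{eq:pilot},
\begin{equation}\label{eq:Derror}
|D_n(\widehat P_a,Q_a)-D_n(P_a,Q_a)|\le\frac1{dn^2}\qquad\text{for all }a\text{ and }Q.
\end{equation}
Since $V_n(P,\cG_n)<\infty$, some $w$ satisfies the constraints of \eqref{eq:Vn} for $\cG_n$. Any such $w$ has $\sum_aw_aD_n(\widehat P_a,Q_a)\ge1-1/n$ on $\cG_n$. Put $\kappa_n=(n+4)/(n-1)\le3$. Then $\kappa_nw$ satisfies the constraints in Step 2 of the policy, and so
\[
\sum_aw^j_a\Delta_a\le\sum_aw^j_a\widehat\Delta_a+\frac6n\le\kappa_n\sum_aw_a\widehat\Delta_a+\frac6n\le\kappa_n\sum_aw_a\Delta_a+\frac{12}n.
\]
Take the infimum over $w$. Also apply \eqref{eq:Derror} to $w^j\in[0,3n]^{\cA}$. We obtain
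\begin{equation}\label{eq:oneepoch}
\sum_aw^j_a\Delta_a\le\kappa_nV_n(P,\cG_n)+\frac{12}n,\qquad
\sum_aw^j_aD_n(P_a,Q_a)\ge1+\frac1n\quad\text{for all }Q\in\cG_n.
\end{equation}

\emph{Step 2: The cost.} Off $E_j'$, the cost of $w^j$ is $O(n_j)$, and $\sum_jn_j(1-\PP_P(E_j'))<\infty$. The pilot observations and the rounding cost $O(\sqrt i)$ in total. Summing the first inequality of \eqref{eq:oneepoch} over $j\le i$ proves part 1.

\emph{Step 3: The test.} Let $F_i$ be the event that $E_j'$ holds for all $i'\le j\le i$, and that
\[
\Big|\sum_{s\le N}\big(f_{a,l}(Y_{a,s})-P_af_{a,l}\big)\Big|\le i^{3/4}\qquad\text{for all }a,\ l\le n_i,\ N\le M_i.
\]
By Hoeffding's inequality, the last condition fails with probability at most $2dn_iM_i\exp(-\sqrt i/(6n_i^3))$. Hence $\PP_P(F_i^c)=O(i^{-3})$.

Work on $F_i$ with $i$ large, and let $Q\in\cG_{n_{i'}}$. For $i'\le j\le i$ we have $Q\in\cG_{n_j}$ and $D_{n_i}\ge D_{n_j}\ge0$. The second inequality of \eqref{eq:oneepoch} gives
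\begin{align*}
Z_i(Q)&\ge\sum_aN_{a,i}D_{n_i}(P_a,Q_a)-di^{3/4}\\
&\ge\sum_{j=i'}^i\sum_aw_a^jD_{n_j}(P_a,Q_a)-di^{3/4}\ \ge\ (i-\sqrt i)\Big(1+\frac1{n_i}\Big)-di^{3/4}.
\end{align*}
The right side does not depend on $Q$. It exceeds $\beta_i=i+O(\log i)$ for large $i$, because $i/n_i$ has order $i^{19/20}$. So the test passes on $F_i$.
\end{proof}

It remains to bound the regret of Step 4 of the policy. There are finitely many subsets of $\cA$. So for all large $i$, Definition~\ref{def:guard} gives $P\in\cG_{n_{i'}}(S)$ for every nonempty $S$ disjoint from $S(P)$. For these $i$, UCB can be run on a set without an optimal action only if $Z_i(P)\ge\beta_i$. By Lemma~\ref{lem:valid}, this event contributes $O(i^{-2})$ to the expected regret of epoch $i$.

Otherwise, the conditional expected regret of Step 4 is $O(i)$ by Fact~\ref{fact:ucb}. Steps 1 and 2 use at most $d(i'+M_i)$ rounds in the first $i$ epochs. The expected regret of these epochs is therefore $O(i^2)$. The first $\lceil\log T\rceil$ epochs always contain at least $T$ rounds, and gaps are nonnegative. Hence $R_T(P)=O(\log^2T)$, and the policy is consistent.

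Now suppose that $v=\limsup_nV_n(P,\cG_n(S(P)))$ is finite, and apply Lemma~\ref{lem:cost} with $E_i'=E_i$. Outside an event of probability $O(i^{-3})$, determined before Step 4, the test passes with $\widehat S=S(P)$ and Step 4 has no regret. Its expected regret is therefore $O(i^{-2})+O(i^{-3})\,O(i)$, which is summable. The first $i$ epochs thus have expected regret at most $(v+o(1))i$. Taking $i=\lceil\log T\rceil$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The next lemma relates the truncated programs to $C$, uniformly near a given instance.

\begin{lemma}\label{lem:dini}
Let $P\in\cM$, let $q>C(P)$, and let $\cG\subset\cM$ be compact. Suppose that \eqref{eq:feasible} holds whenever $w$ is feasible for $P$ and $Q\in\cG$ agrees with $P$ on $S(P)$. Then there are an integer $n$ and a neighborhood $O$ of $P$ in $\cM$ such that $V_n(P',\cG)<q$ for all $P'\in O$.
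\end{lemma}

\begin{proof}
Take a feasible vector of cost less than $q$. Multiply it by a factor larger than one that keeps the cost below $q$, and call the result $w$. Extend $w$ to $w^n\in[0,\infty)^{\cA}$ by setting $w^n_a=n$ for $a\in S(P)$. Let
\[
\Phi_n(P',Q)=\sum_aw^n_aD_n(P'_a,Q_a).
\]
These functions are jointly continuous and nondecreasing in $n$.

For every $Q\in\cG$ we have $\lim_n\Phi_n(P,Q)>1$. Indeed, the limit is infinite if $Q_a\ne P_a$ for some $a\in S(P)$. Otherwise it equals $\sum_{a\notin S(P)}w_a\KL(P_a,Q_a)$, which exceeds one by the hypothesis and the scaling. The increasing open sets $\{Q:\Phi_n(P,Q)>1\}$ thus cover $\cG$. By compactness, one of them contains $\cG$, and we may take $n\ge\max_aw_a$.

By joint continuity and compactness of $\cG$, we also have $\Phi_n(P',\cdot)>1$ on $\cG$ for all $P'$ near $P$. The cost $\sum_aw^n_a\Delta_a(P')$ is continuous in $P'$ and less than $q$ at $P$. So $w^n$ shows that $V_n(P',\cG)<q$ near $P$.
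\end{proof}

\paragraph{Part 1.}
For nonempty $S\subset\cA$, the set $\{P:S(P)=S\}$ is the union over $l\ge1$ of the closed sets
\[
\{P:\ \Delta_a(P)=0\text{ for }a\in S,\ \Delta_a(P)\ge1/l\text{ for }a\notin S\}.
\]
Hence $\{c<q\}\cap\{S(P)=S\}$ is $\sigma$-compact. Decompose these sets into compact pieces for all rational $q>0$ and all $S$, and list the pieces as triples $(F_j,S_j,q_j)$, $j\ge1$, allowing $F_j$ to be empty. On $F_j$ we have $S(P)=S_j$ and $C(P)<q_j$. Moreover,
\begin{equation}\label{eq:cinf}
c(P)=\inf\{q_j:P\in F_j\}\qquad\text{for every }P\in\cM.
\end{equation}

Fix $j$ and $k$. If $P\in F_j$ and $Q\in\Alt_k(S_j)$ agrees with $P$ on $S_j$, then $Q\in\Lambda(P)$. So Lemma~\ref{lem:dini} applies at every $P\in F_j$, with $\cG=\Alt_k(S_j)$ and $q=q_j$. Cover $F_j$ by finitely many of the resulting neighborhoods. Since $V_n$ is nonincreasing in $n$, all sufficiently large $n$ work on the whole of $F_j$. We can therefore choose integers $\nu_1<\nu_2<\cdots$ such that
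\[
V_{\nu_k}\big(P,\Alt_k(S_j)\big)<q_j\qquad\text{for all }j\le k\text{ and }P\in F_j.
\]

Let $k(n)=\max\{k:\nu_k\le n\}$. Set $\cG_n(S)=\Alt_{k(n)}(S)$ for $n\ge\nu_1$, and $\cG_n(S)=\emptyset$ for smaller $n$. Since $k(n)\uparrow\infty$, this is a system of guard sets. If $P\in F_j$ and $n\ge\nu_j$, then $k(n)\ge j$, and
\[
V_n\big(P,\cG_n(S(P))\big)\le V_{\nu_{k(n)}}\big(P,\Alt_{k(n)}(S_j)\big)<q_j.
\]
By \eqref{eq:cinf}, $\limsup_nV_n(P,\cG_n(S(P)))\le c(P)$ for every $P$. Proposition~\ref{prop:policy} now gives part 1.

\paragraph{Parts 2 and 3.}
For continuous functions $\psi_T$ on $\cM$,
\begin{equation}\label{eq:fsigma}
\Big\{\limsup_T\psi_T<q\Big\}=\bigcup_{k,l,N}\Big(\cM_k\cap\bigcap_{T\ge N}\{\psi_T\le q-1/l\}\Big)
\end{equation}
is $\sigma$-compact. This proves that (i) implies (ii). Part 1 with $c=C$, together with \eqref{eq:GL}, proves that (ii) implies (iii).

For any policy, coupling its runs under $P$ and $Q$ gives $|\E_PT_a-\E_QT_a|\le T^2\max_b\|P_b-Q_b\|_{\mathrm{TV}}$. Under Assumption~\ref{ass:tv}, the function $R_T(P)=\sum_a\Delta_a(P)\E_PT_a$ is therefore continuous. Part 2 follows from \eqref{eq:GL} and from \eqref{eq:fsigma} with $\psi_T=R_T/\log T$. For an asymptotically optimal policy, these continuous functions converge pointwise to $C$, so (iii) implies (i). \qed

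\subsection{Proof of Proposition~\ref{prop:counter}}

\paragraph{Part 1.}
Both actions reveal only their reward. For $\theta\in[0,1]$, let $\pi_\theta$ be the law of $1/2+\xi N/4$, where $N\sim\operatorname{Binomial}(2,\theta)$ and $\xi$ is an independent uniform sign. This law has mean $1/2$. It gives mass $(1-\theta)^2$ to $\{1/2\}$ and mass $\theta^2$ to $\{0,1\}$. A mixture of these laws thus determines the first two moments of its mixing distribution. In particular, it equals $\pi_\theta$ only if the mixing distribution is the point mass at $\theta$.

Let $\tau(\theta)=1/v$ if $\theta=u/v$ in lowest terms, and $\tau(\theta)=0$ if $\theta$ is irrational. This function is upper semicontinuous. Hence the set
\[
\big\{(\pi_\theta,\Ber(p)):\ \theta\in[0,1],\ 1/4\le p\le1/2+\tau(\theta)/4\big\}
\]
is compact. It lies in a finite-dimensional space, so its convex hull $\cM$ is compact as well.

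Put $P^\theta=(\pi_\theta,\Ber(1/4))$. The first action is optimal, and the second has gap $1/4$. By the observation on mixtures,
\[
\Lambda(P^\theta)=\{(\pi_\theta,\Ber(p)):\ 1/2<p\le1/2+\tau(\theta)/4\}.
\]
Thus $C(P^\theta)=0$ for irrational $\theta$, and $C(P^\theta)=c_0:=1/(4\kl(1/4,1/2))$ for rational $\theta$.

For a consistent policy, let $E=\{\theta:\limsup_TR_T(P^\theta)/\log T<c_0\}$. By part 2 of Theorem~\ref{thm:main}, $E$ is a countable union of closed sets. By \eqref{eq:GL} it contains no rational number, so these closed sets are nowhere dense. By Baire's theorem, the irrationals outside $E$ form a dense $G_\delta$ subset of $[0,1]$.

\paragraph{Part 2.}
Let the mean vector range over $\Theta=\{\theta\in[-1,1]^2:\theta_1\ge\max(\theta_2,0)^p\}$. This set is compact, convex and semialgebraic. Asymptotically optimal policies exist by part 1 of Corollary~\ref{cor:models}.

The instance $P$ with means $(0,-1)$ has $\Lambda(P)=\emptyset$. An asymptotically optimal policy therefore has $\E_PT_2=o(\log T)$. Let $Q$ have means $(T^{-1/2},T^{-1/(2p)})\in\Theta$, and let $E=\{T_1\ge T/2\}$. The left side of \eqref{eq:change} is at most $1/2+2\E_PT_2=o(\log T)$, and $\PP_P(E)\to1$. Hence $\PP_Q(E)\ge T^{-o(1)}$, and
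\[
R_T(Q)\ge\frac T2\big(T^{-1/(2p)}-T^{-1/2}\big)\PP_Q(E)\ge T^{1-1/(2p)-o(1)}.
\]
This completes the proof. \qed

\section{Deferred Proofs from Section~\ref{sec:apps}}

\subsection{Proof of Theorem~\ref{thm:semi}}

Fix $P$ with mean vector $\mu$. Every gap is at most $m$, and Step 4 of epoch $i$ has at most $2e^i$ rounds.

\paragraph{Step 1: Two exceptional events.}
The first event is that the test passes although $S(P)\not\subset\widehat H$. Then $P$ lies in the guard set, so $Z_i(P)\ge\beta_i$. By Lemma~\ref{lem:valid}, this event contributes at most $2m/i^2$ to the expected regret of exploitation.

The second event is that $|\bar\mu_j^s-\mu_j|>\varepsilon_s$ for some $j\in J(S')$ and some $s\le2e^i$. Conditionally on the past, Hoeffding's inequality bounds its probability by $4Ke^{-3i}$. It contributes at most $8mKe^{-2i}$. Summed over all epochs, the two events contribute $O(mK)$, with an absolute constant.

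Suppose that the test passes and neither event occurs. An optimal action $B$ lies in $\widehat H$, and $U_B(\widehat S,\mu)\ge r^*(P)$. So every action in $S'$ has gap at most $\Gamma(\mu)$. The function $\Gamma$ is $2m$-Lipschitz in the supremum norm on the coordinates in $J(S')$. Hence
\begin{equation}\label{eq:monitor}
\max_{A\in S'}\Delta_A(P)\le\Gamma(\mu)\le4m\varepsilon_s\qquad\text{if there is no switch after cycle }s.
\end{equation}

\paragraph{Step 2: The worst-case bound.}
Outside the exceptional events, \eqref{eq:monitor} bounds the regret of the cycles in epoch $i$ by
\[
mK+\sum_{s\le2e^i/|S'|}4m|S'|\sqrt{2i/s}\le mK+16m\sqrt{Kie^i}.
\]
By Fact~\ref{fact:ucb}, CUCB adds $O(m\sqrt{Kie^i}+mK)$ in expectation. The pilot and exploration steps use at most $d(i'+M_i)=O(di^2)$ rounds in the first $i$ epochs. All these constants are absolute. Summing over the first $\lceil\log T\rceil$ epochs proves the second claim of the theorem.

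\paragraph{Step 3: The cost of exploration.}
From here on, constants may depend on $P$. Let
\[
\cG=\{Q:S(Q)\not\subset H(P)\}=\bigcup_{B\notin H(P)}\{Q:\Delta_B(Q)=0\}.
\]
This set is compact. If $Q\in\cG$ agrees with $P$ on $S(P)$, then some $B\notin H(P)$ has $r_B(Q)=r^*(Q)\ge r^*(P)$. By Lemma~\ref{lem:closure}, $\cG$ satisfies the hypothesis of Lemma~\ref{lem:dini}. Hence $\lim_nV_n(P,\cG)\le C(P)$.

Let $E_i'$ be the event that \eqref{eq:pilot} holds and that $|\widehat\mu_j-\mu_j|\le1/(dn_i^2)$ for all observable $j$. The probability of its complement decays faster than every power of $i$. For large $i$, on $E_i'$ we have $\widehat S=S(P)$, and each difference $U_B(S(P),\mu)-r^*(P)$ is estimated within $(m+1)/(dn_i^2)<1/n_i$. Since $1/n_i\to0$, it follows that $\widehat H=H(P)$ on $E_i'$ for all large $i$.

Lemma~\ref{lem:cost} therefore applies with $\cG_n=\cG$. The pilot and exploration steps of the first $i$ epochs cost at most $(C(P)+o(1))i$. With probability $1-O(i^{-3})$, the test of epoch $i$ passes and $(\widehat S,\widehat H)=(S(P),H(P))$.

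\paragraph{Step 4: The cost of exploitation.}
We may disregard the exceptional events. If the test passes with $(\widehat S,\widehat H)=(S(P),H(P))$, then $\Gamma(\mu)=0$ and $\Gamma(\bar\mu^s)\le2m\varepsilon_s$ for all $s$. No switch occurs, and there is no regret.

The remaining case has probability $O(i^{-3})$ and is determined before exploitation starts. In that case, either $S'$ contains only optimal actions, or \eqref{eq:monitor} allows only $O(i)$ cycles. The cycles thus cost $O(i)$, and CUCB costs $O(i)$ in expectation. This case contributes $O(i^{-2})$, so the total expected regret of exploitation is finite.

Taking $i=\lceil\log T\rceil$ gives $R_T(P)\le(C(P)+o(1))\log T$ for every $P$. The policy is therefore consistent, and \eqref{eq:GL} gives the matching lower bound. \qed

\subsection{Proof of Corollary~\ref{cor:models}}

\paragraph{Part 1.}
Parametrize instances by their probability vectors, or by their mean vectors in the Gaussian case. The parametrization is continuous. The mean rewards are linear in the parameter. The set where a divergence is finite is definable, and so is its value on that set. For each of the finitely many values of $S(P)$, the statement ``some feasible $w$ has cost less than $q$'' is then a first-order formula. By Fact~\ref{fact:tame}, both $\cM$ and $\{C<q\}$ are $\sigma$-compact, and Theorem~\ref{thm:main} applies.

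\paragraph{Part 2.}
Let $r(P)$ be the mean vector of $P$, and assume without loss of generality that $\Theta\subset[0,1]^d$. For compact $E\subset\Theta$, the set $\cM_E=\{P:r(P)\in E\}$ is compact. So $\cM$ is $\sigma$-compact. For $\theta\in\Theta$, let $Z_\theta$ be the closure of
\[
\{\theta'\in\Theta:\ \theta'_a=\theta_a\text{ for all }a\in\arg\max\theta,\ \max\theta'>\max\theta\}.
\]
These sets are the fibers of a definable set $Z$. By Fact~\ref{fact:tame}, $\Theta$ is a countable union of compact sets $E$ such that $\arg\max\theta$ is a constant set $S$ on $E$, and $Z\cap(E\times\R^d)$ is compact. It suffices to show that $\{C<q\}\cap\cM_E$ is open in the compact metrizable space $\cM_E$.

By Fact~\ref{fact:dv} and the compactness of $\cP([0,1])$, the map $(p,\mu)\mapsto\KLinf(p,\mu)$ is lower semicontinuous. For fixed $p$ it is convex in $\mu$ and finite on $(0,1)$. It is therefore continuous in $\mu$ as a map from $[0,1]$ to $[0,\infty]$. For strictly positive $w$ and $P\in\cM_E$, this gives
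\[
\Psi_w(P):=\inf_{Q\in\Lambda(P)}\sum_{a\notin S}w_a\KL(P_a,Q_a)=\inf_{\theta'\in Z_{r(P)}}\sum_{a\notin S}w_a\KLinf(P_a,\theta'_a).
\]
Since $Z\cap(E\times\R^d)$ is compact and $\KLinf$ is jointly lower semicontinuous, $\Psi_w$ is lower semicontinuous on $\cM_E$. Finally, $C(P)<q$ if and only if some strictly positive $w$ satisfies $\Psi_w(P)>1$ and $\sum_{a\notin S}w_a\Delta_a(P)<q$. This describes a union of open sets, so Theorem~\ref{thm:main} applies.

\paragraph{Part 3.}
Use the compact guard sets $\cG_n(S)=\{Q:S(Q)\not\subset S\}$, which do not depend on $n$. Suppose that $P$ is not borderline, and that $Q\in\cG_n(S(P))$ agrees with $P$ on $S(P)$. Some $b\notin S(P)$ is optimal for $Q$, so $\overline r_b(P)\ge r_b(Q)\ge r^*(P)$. As $P$ is not borderline, $\overline r_b(P)>r^*(P)$. Lemmas~\ref{lem:closure} and~\ref{lem:dini} give $\lim_nV_n(P,\cG_n(S(P)))\le C(P)$. The claim follows from Proposition~\ref{prop:policy} and \eqref{eq:GL}.

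\paragraph{Part 4.}
We first check that $C$ is Borel. On $\{S(P)=S\}$, we have $C(P)<q$ if and only if there is a strictly positive rational $w$ of cost less than $q$ such that $P$ lies in none of the sets
\[
\Big\{P':\ \text{some }Q\in\Alt_k(S)\text{ agrees with }P'\text{ on }S\text{ and has }\sum_{a\notin S}w_a\KL(P'_a,Q_a)\le1\Big\},\qquad k\ge1.
\]
These sets are closed, because $\Alt_k(S)$ is compact and $\KL$ is lower semicontinuous.

A Borel probability measure on a $\sigma$-compact metrizable space is inner regular with respect to compact sets. So for each rational $q$, there is a $\sigma$-compact $E_q\subset\{C<q\}$ with $\Pi(\{C<q\}\setminus E_q)=0$. Put $c(P)=\inf\{q\in\mathbb Q:P\in E_q\}$. Then $c\ge C$ everywhere and $c=C$ almost everywhere. Each set $\{c<q\}$ is the union of the $E_{q'}$ over rational $q'<q$, and so is $\sigma$-compact. Part 1 of Theorem~\ref{thm:main} and \eqref{eq:GL} complete the proof. \qed

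\end{document}
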